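# The Value of State in Moving Target Defense: Tight Bounds for Aborted and Paid Switches on a Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

In Moving Target Defense (MTD), a defender keeps changing the configuration of a system. Bayesian Stackelberg Markov Games (BSMGs) let each move depend on the current configuration, and such policies beat state-agnostic ones in experiments. We determine how large this improvement can be, as a ratio of losses, when attackers maximize damage and cannot influence the movement.

Suppose that a switch may abort, leaving the old configuration exposed, and that the abort probabilities form a metric. With $n$ configurations, the largest ratio is $(\frac12+o(1))\ln n/\ln\ln n$ for average loss. It is $\Theta\big(e^{\sqrt{\ln(1/\gamma)\ln n}}/\sqrt{\ln n}\big)$ for each fixed discount factor $\gamma\in(0,1)$. With $t$ attacker types and $0/1$ impacts, it lies between $t$ and $t+8$ for average loss and is $\Theta(\gamma^{-t})$ for fixed $\gamma$.

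If switches always succeed and carry a metric cost instead, the ratio is at most $2$. Its supremum is exactly $2e/(2e-1)$ for technology stacks in which every exploit targets one layer and the cost is a sum of per-layer ultrametrics.

## 1 Introduction

An attacker who knows which software a server runs can choose an exploit to match. Moving Target Defense counters this by changing the software at random. Changes are disruptive, and some are more disruptive than others, so a good movement policy must be unpredictable without making too many difficult switches.

Sengupta et al. [2] treat this trade-off as a Bayesian Stackelberg game. Their defender draws every new configuration from one fixed distribution. Sengupta and Kambhampati [1] point out that this policy ignores where the system currently is. They make the configuration the state of a BSMG, propose the BSS-Q algorithm for learning in it, and report an improvement on a web application with four configurations. This leaves open how far any algorithm could push that improvement.

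The answer depends on a modeling choice in [1]. In its main experiment, switching is *paid for* out of the defender's reward. Its Appendix B studies a variant in which a disruptive switch may be *aborted*, so that the system stays where it was. The state-agnostic optimum is left out of that second experiment.

We show that the two variants behave very differently. The table gives the supremum of the ratio between the best state-agnostic loss and the best state-dependent loss. Throughout, attackers maximize damage and do not affect transitions, and costs or abort probabilities form a metric.

| Setting | Average loss | Fixed discount $0<\gamma<1$ |
|---|---|---|
| Aborted, $n$ configurations | $(\frac12+o(1))\dfrac{\ln n}{\ln\ln n}$ | $\Theta\Big(\dfrac{e^{\sqrt{\ln(1/\gamma)\ln n}}}{\sqrt{\ln n}}\Big)$ |
| Aborted, $t$ types, $0/1$ impacts | between $t$ and $t+8$ | $\Theta(\gamma^{-t})$ |
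| Paid, stack games (Section 3) | $\dfrac{2e}{2e-1}$ | $\dfrac{2e}{2e-1}$ |

Each entry combines a lower bound on the loss of every stationary policy with a family of games that attains it to the stated precision. The bounds therefore apply to the output of BSS-Q and of any other learner of such policies.

Section 2 defines the games, Section 3 states the bounds, and Section 4 describes the games that attain them. Related work is discussed in Section 5. The proofs are in the supplementary material.

## 2 Web-application BSMGs

The states form a set $C$ of $n$ configurations. The attacker has type $i\in\{1,\dots,t\}$ with probability $\theta_i>0$, the same in every state. Type $i$ has a finite set $A_i$ of exploits. Exploit $a$ has *impact* $\ell_i(c,a)\ge0$ on configuration $c$, which the attacker gains and the defender loses.

The defender commits to a stationary policy $x$. In state $s$, it requests a configuration drawn from $x_s$. We write $P_s$ for the distribution of the configuration that actually runs next. The attacker knows $x$ and $s$ and chooses an exploit, which hits that next configuration.

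Attacks do not affect transitions, so each type responds best by maximizing its expected impact in each round. The expected damage in state $s$ is thus $L(P_s)$, where

$$L(y)=\sum_i\theta_i\max_{a\in A_i}\sum_c y(c)\,\ell_i(c,a).$$

On nonnegative vectors, $L$ is monotone, subadditive and positively homogeneous. The *exposure* of $c$ is $v_c=L(\mathbf 1_c)$. It is the damage suffered when the attacker knows that $c$ will run.

### 2.1 Modeling Switches

We allow metrics to vanish on distinct points. An ultrametric satisfies $d(a,c)\le\max\{d(a,b),d(b,c)\}$.

**Paid switches.** Every request succeeds, so $P_s=x_s$. For a metric $K$, the loss in state $s$ is

$$g_s=L(x_s)+\sum_c x_s(c)K(s,c).$$

**Aborted switches.** A request to move from $s$ to $c$ fails with probability $d(s,c)$, where $d$ is a metric with values in $[0,1]$. After a failure, $s$ keeps running. With $f_s=\sum_c x_s(c)d(s,c)$, we have

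$$P_s(c)=x_s(c)\big(1-d(s,c)\big)+f_s\mathbf 1_s(c),\qquad g_s=L(P_s).$$

In [1], failure becomes more likely as the switching cost grows, but no formula is given. The metric assumption is ours, as is the convention that an exploit hits the old configuration after an abort. The assumption covers $d=1-e^{-K}$ and $d=\min\{1,K/K_0\}$ for every metric cost $K$.

### 2.2 The Gain from Using the State

Let $S_0,S_1,\dots$ be the sequence of states. For $0<\gamma<1$, put $\mu(s)=(1-\gamma)\sum_k\gamma^k\Pr[S_k=s]$. We use $\gamma=1$ for average loss, in which case $\mu$ is the Cesàro limit of the laws of $S_k$. In both cases $\mu\ge\gamma\mu P$ coordinatewise.

The *loss* of a policy is $\bar g=\sum_s\mu(s)g_s$. Let $\mathrm{OPT}_\gamma$ be its infimum over policies and start distributions. For $\gamma<1$, this is the normalized loss at a Strong Stackelberg Equilibrium (SSE), from the best start state.

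A policy is *state-agnostic* if $x_s=p$ for all $s$. In both models $p(s)P_s(c)$ is then symmetric in $s$ and $c$, so $p$ is stationary. We start such a policy from $p$. Its loss $G(p)=\sum_s p(s)g_s$ does not depend on $\gamma$. Let $\mathrm{AGN}=\min_pG(p)$. For paid switches, $G$ is the objective formulated in [2], where a relaxation of it is solved.

We consider games with $\mathrm{AGN}>0$ and call $\mathrm{AGN}/\mathrm{OPT}_\gamma$ the **gain**.

The next lemma shows that aborts act like a switching cost weighted by the exposure of the configuration being left. Define

$$B(p)=\sum_{s,c}p(s)p(c)\,v_s\,d(s,c).$$

**Lemma 1.** *With aborted switches, every policy satisfies, for all $s$ and $c$,*

$$v_cP_s(c)\le g_s,\qquad v_s\sum_zP_s(z)d(s,z)\le v_sf_s\le g_s\le L(x_s)+v_sf_s. \tag{1}$$

*Moreover, $\max\{L(p),B(p)\}\le G(p)\le L(p)+B(p)$ for every distribution $p$.*

## 3 Limits on the Gain

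For the next two lemmas, switches are aborted and impacts are scaled so that $\mathrm{AGN}=1$. Lemma 1 then gives

$$L(p)+B(p)\ge1\quad\text{for every distribution }p. \tag{2}$$

In particular, $v_c\ge1$ for all $c$. Write $w_c=1/v_c\le 1$.

A round can be much cheaper than the state-agnostic optimum only if it usually moves the system to a much *more* exposed configuration nearby.

**Lemma 2.** *For every policy, state $s$ and $T>0$,*

$$P_s\{c:v_c\le Tv_s\}\le(1+2T)g_s,\qquad P_s\{c:d(s,c)>Tw_s\}\le g_s/T.$$

**Corollary 1.** *With aborted switches, a policy whose chain is reversible with respect to its start distribution has loss at least $\mathrm{AGN}/6$.*

Cheap rounds also reduce the number of configurations within easy reach. Let $N(s,r)$ be the number of configurations at distance at most $r$ from $s$, and define

$$\Psi(s)=w_s\,N(s,w_s/8)\le n.$$

For $0<\tau\le1/9$, call a step $(s,c)$ a *$\tau$-descent* if

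$$\Psi(s)\ge1,\qquad w_c\le\tau w_s,\qquad d(s,c)\le\tau w_s,\qquad\Psi(c)\le\tau^2\Psi(s).$$

**Lemma 3.** *For every policy, state $s$ and $0<\tau\le1/9$, the step from $s$ fails to be a $\tau$-descent with probability at most $8g_s/\tau$.*

The exponent in $\tau^2$ is the source of the constant $\frac12$ in our main result.

**Theorem 1 (Configurations).** *Let $\Gamma_\gamma(n)$ be the supremum of the gain over games with aborted switches, metric abort probabilities and at most $n$ configurations. As $n\to\infty$,*

$$\Gamma_1(n)=\Big(\frac12+o(1)\Big)\frac{\ln n}{\ln\ln n},$$

*and for each fixed $0<\gamma<1$,*

$$\Gamma_\gamma(n)=\Theta_\gamma\left(\frac{\exp\sqrt{\ln(1/\gamma)\ln n}}{\sqrt{\ln n}}\right).$$

*The lower bounds hold already for $0/1$ impacts and ultrametric abort probabilities.*

In [1], impacts are vulnerability scores on a fixed scale. Large differences in exposure must then come from the distribution over attacker types. Write

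$$[t]_\gamma=1+\gamma^{-1}+\dots+\gamma^{-(t-1)},$$

so that $[t]_1=t$ and $[0]_\gamma=0$.

**Theorem 2 (Attacker Types).** *Let $0<\gamma\le1$ and $\kappa\ge1$. Consider a game with aborted switches, metric abort probabilities, $t$ types, and all nonzero impacts in $[1,\kappa]$. Its gain is at most*

$$[t]_\gamma+(2\kappa+6)\gamma^{1-t}.$$

*For every $\varepsilon>0$, some such game with $0/1$ impacts has gain at least $[t]_\gamma-\varepsilon$.*

For paid switches, neither $n$ nor $t$ can make the gain large. Call a game with paid switches a *stack game* if:

- $C=C^1\times\dots\times C^D$ is a product of layers;
- $K(s,c)=\sum_lK_l(s_l,c_l)$ for ultrametrics $K_l$, such as a fixed charge for changing layer $l$;
- the impact of each exploit depends on only one layer.

**Theorem 3 (Paid Switches).** *Let $0<\gamma\le1$. With paid switches and metric costs, the gain is at most $2$. Over stack games, its supremum is exactly $2e/(2e-1)$.*

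Thus, in a stack game, using the state removes at most a fraction $1/(2e)\approx18.4\%$ of the best state-agnostic loss.

## 4 Games That Attain the Bounds

### MTD with Aborted Switches

Fix integers $H\ge1$, $Z\ge3$ and $m_0,\dots,m_{H-1}\ge1$. Take a rooted tree of depth $H$ in which each node of depth $k<H$ has $m_k$ children. Put

$$V_0=1,\qquad V_{k+1}=Zm_kV_k,\qquad r_k=\frac1{m_kV_k}=\frac Z{V_{k+1}}.$$

**Configurations.** Each node of depth $k\ge1$ holds $V_k$ *ordinary* configurations. Let $C_k$ be the set of all ordinary configurations at depth $k$. Each leaf also holds one *fallback* configuration, and the fallbacks form the set $C_0$.

**Abort probabilities.** Configurations at the same node are at distance $0$. Configurations at distinct nodes are at distance $r_k$, where $k$ is the depth of the deepest common ancestor. A node counts as its own ancestor. Since $1\ge r_0>r_1>\cdots$, this is an ultrametric with values in $[0,1]$.

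**Attackers.** There are types $0,\dots,H$, with $\theta_k$ proportional to $V_k$. Type $0$ has one exploit, which works on exactly the fallbacks. For each $c\in C_k$ with $k\ge1$, type $k$ has an exploit that works on $c$ alone. An exploit has impact $1$ where it works and $0$ elsewhere. After multiplying all losses by $\sum_kV_k$,

$$L(y)=y(C_0)+\sum_{k=1}^HV_k\max_{c\in C_k}y(c).$$

A state-dependent defender walks down the tree, choosing a random child at each step. Exposure grows along the way, but the switches become reliable enough to compensate. At a leaf, the defender moves to the fallback and accepts one predictable round. The fallback has low exposure, so from there it can afford a long jump and start again.

A state-agnostic defender cannot do this. To be unpredictable it must use several nodes. It then has to switch among those same nodes, and the resulting aborts are too costly.

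**Lemma 4.** *The tree game has $n\le(H+1)Z^H\prod_km_k^2$ configurations. In the units above, $\mathrm{AGN}\ge1-\sqrt{2/Z}$, and for $0<\gamma\le1$,*

$$\mathrm{OPT}_\gamma\le\min\Big\{\frac1{[H+1]_\gamma}+\max_k\frac2{m_k},\ \ \gamma^H+\sum_{k<H}\frac{2\gamma^k}{m_k}\Big\}.$$

Three choices of parameters, given in Appendix B, yield the lower bounds in Theorems 1 and 2.

### MTD with Paid Switches

For Theorem 3, we use many layers whose exploits have impacts spaced geometrically between $1$ and $e$. The state-dependent defender keeps each layer with probability inversely proportional to its impact and otherwise redraws it. The switching costs make every state-agnostic policy lose at least $e-o(1)$, while this defender loses at most $e-\frac12+o(1)$. Appendix B gives the details.

## 5 Discussion and Related Work

**State-agnostic and stationary policies.** The closest earlier work is by Tsodikovich, Venel and Zseleva [3], who compare these two classes in zero-sum games with switching costs. They build on the traveling inspector model [4] and on repeated games with bonuses [5]. They bound the difference between the two values. For wider classes of games, they show that simple history-independent strategies secure a quarter of the normalized optimal payoff. A payoff guarantee of that kind does not control the ratio of losses when the optimal loss is small.

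Li, Shen and Zheng [6] also observe that the model of [2] is a restriction of a Markov model, and they compare the two experimentally. We know of no earlier bounds on the gain for aborted switches, and no earlier appearance of the constant in Theorem 3 for this problem.

**Learning in BSMGs.** In general stochastic games, a stationary SSE may fail to exist or may differ from a fixed point of Stackelberg dynamic programming [7]. These difficulties disappear when the follower is myopic [7], as it is here. Our arguments concern the policies themselves and use no convergence claim for BSS-Q.

**Techniques.** The factor $2$ in Theorem 3 is the usual triangle-inequality argument. The sharper bound uses the filtering idea of Lin and Vitter [8] with a random threshold, as in facility location [9]. The metric in Section 4 is a hierarchically separated tree in the spirit of Bartal [10]. Averaging logarithms of ball sizes over scales, as we do for Theorem 1, is familiar from metric embeddings [11].

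**Relaxing the assumptions.** The upper bounds degrade by a controlled factor in two cases.

1. Suppose that $d$ is symmetric and $d'\le d\le\xi d'$ for a metric $d'$. Then the upper bounds of Theorems 1 and 2 hold with an extra factor $\xi$. Their proofs use only (2) and the lower bounds on $g_s$ in (1), which hold for $d'$ once we scale $\mathrm{AGN}$ to $\xi$. For example, the cost table in [2] is not a metric, but it is within a factor $10/7$ of one.
2. Suppose that each attacker's reward lies between $\ell_i$ and $\xi\ell_i$. Best responses then cause damage between $L/\xi$ and $L$, so the upper bounds of Theorems 1–3 hold with an extra factor $\xi$.

Our tree games use very unequal type probabilities. Some such imbalance is necessary, since Lemma 2 bounds the gain by $1+2\max_cv_c/\min_cv_c$. Our results do not cover the attack-graph scenario of [1], where the attacker influences the state.

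## 6 Conclusion

We determined the worst-case value of state dependence for MTD with metric switching and damage-maximizing attackers who do not affect transitions. When switches are paid for, it is a small constant. When they may abort, it grows without bound in both the number of configurations and the number of attacker types. In the long run, such large gains require irreversible movement.

# Supplementary Material

## Appendix A – Proofs

This appendix proves Lemmas 1–3 and the upper bounds on the gain. From Lemma 2 through Section A.4, we take $\mathrm{AGN}=1$.

### A.1 Lemmas

**Proof of Lemma 1.** Monotonicity gives $g_s\ge L(P_s(c)\mathbf 1_c)=v_cP_s(c)$. Taking $c=s$ and using $P_s(s)\ge f_s$ gives $g_s\ge v_sf_s$. Since $P_s(z)\le x_s(z)$ for $z\ne s$, we have $\sum_zP_s(z)d(s,z)\le f_s$. Finally, $P_s\le x_s+f_s\mathbf 1_s$ gives the last inequality in (1).

Now let $x_s=p$ for all $s$. Averaging (1) over $s\sim p$ gives $B(p)\le G(p)\le L(p)+B(p)$. Since $\sum_sp(s)P_s=p$, convexity of $L$ gives $L(p)\le G(p)$. $\square$

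**Proof of Lemma 2.** Let $E=\{c:v_c\le Tv_s\}$, and assume that $m=P_s(E)>0$. Let $p$ be $P_s$ conditioned on $E$. Then $p\le P_s/m$, so $L(p)\le g_s/m$. The triangle inequality through $s$ and (1) give

$$B(p)\le2Tv_s\sum_cp(c)d(s,c)\le2Tg_s/m.$$

By (2), $m\le(1+2T)g_s$. The second claim follows from (1) and Markov's inequality. $\square$

**Proof of Corollary 1.** By reversibility, $\Pr[v_{S_1}\le v_{S_0}]\ge1/2$. By Lemma 2 with $T=1$, this probability is at most $3\bar g$. $\square$

**Proof of Lemma 3.** Let $X=\{c:w_c\le\tau w_s,\ d(s,c)\le\tau w_s\}$. Lemma 2 gives

$$P_s(C\setminus X)\le(1+2/\tau)g_s+g_s/\tau\le4g_s/\tau.$$

Let $Y$ be the ball of radius $w_s/8$ around $s$. For $c\in X$, the ball of radius $w_c/8$ around $c$ lies in $Y$, because $\tau+\tau/8\le1/8$.

Suppose first that $\Psi(s)<1$. By (1),

$$P_s(X)\le g_s\sum_{c\in X}w_c\le g_s\tau\Psi(s)\le g_s.$$

Hence $1\le5g_s/\tau$, and the claim holds trivially.

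Now suppose that $\Psi(s)\ge1$. For $z\in C$ and $b>0$, consider

$$E_{z,b}=\{c:\ b/2<w_c\le b,\ \ d(c,z)\le w_c/8\}.$$

This set has diameter at most $b/4$, and its exposures are at most $2/b$. Every distribution $p$ on it therefore has $B(p)\le1/2$, and so $L(p)\ge1/2$ by (2). Conditioning $P_s$ on $E_{z,b}$, when it has positive probability, shows that $P_s(E_{z,b})\le2g_s$.

Exchanging the order of summation and using $b=2^{-j}\tau w_s$ for $j\ge0$, we obtain

$$\sum_{c\in X}P_s(c)\Psi(c)=\sum_{z\in Y}\ \sum_{\substack{c\in X\\ d(c,z)\le w_c/8}}P_s(c)w_c\le|Y|\sum_{j\ge0}2g_s\,2^{-j}\tau w_s=4g_s\tau\Psi(s).$$

By Markov's inequality, $P_s\{c\in X:\Psi(c)>\tau^2\Psi(s)\}\le4g_s/\tau$. Adding the probability of $C\setminus X$ proves the claim. $\square$

### A.2 Theorem 1: Upper Bound for Average Loss

Fix a policy, and start its chain from the stationary distribution $\mu$. By (1), $g_s\ge1/n$ for all $s$, so $R=1/\bar g$ is finite. Fix an integer $M\ge3$. We may assume that $R\ge64M(M^M+1)$, since otherwise $R$ is bounded independently of $n$.

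Put $\tau=8M/R$, so that $\tau(M^M+1)\le1/8$. In this proof, "descent" means $\tau$-descent. By Lemma 3, each step fails to be a descent with probability at most $1/M$.

Descents decrease $\Psi$, so we must limit how quickly it can recover. Ball sizes can jump when the radius changes slightly, and we therefore average over several radii. With $\ln_+=\max\{\ln,0\}$, define

$$\psi(s)=\ln_+\Psi(s),\qquad\Phi_j(s)=\ln_+\!\big(w_sN(s,M^jw_s)\big),\qquad\Phi=\frac1M\sum_{j=1}^M\Phi_j.$$

All these functions take values in $[0,\ln n]$, and $\psi\le\Phi$.

**The decrease.** If $(s,c)$ is a descent, the ball of radius $M^Mw_c$ around $c$ lies in the ball of radius $w_s/8$ around $s$. Since also $w_c\le w_s$, we get $\Phi(c)\le\psi(s)$.

Let $U_k=\psi(S_k)$ if $(S_k,S_{k+1})$ is a descent, and $U_k=\Phi(S_k)$ otherwise. Consider the first two steps.

- If both are descents, then $\Psi(S_0),\Psi(S_1)\ge1$ and $U_1-U_0\le-2\ln(1/\tau)$.
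- If only the first is a descent, then $U_1-U_0\le0$.
- If the first is not a descent, then $U_1-U_0\le\Phi(S_1)-\Phi(S_0)$.

The first case has probability at least $1-2/M$. Stationarity gives $\mathbb EU_1=\mathbb EU_0$. Therefore

$$2(1-2/M)\ln(1/\tau)\le\mathbb E\big(\Phi(S_1)-\Phi(S_0)\big)_+. \tag{3}$$

**The increase.** Consider two conditions on a step $(s,c)$.

(a) Suppose that $w_c\le w_s/2$ and $d(s,c)\le w_s$. Then $N(c,M^jw_c)\le N(s,M^jw_s)$ for all $j\ge1$, so $\Phi(c)\le\Phi(s)$. By Lemma 2, this condition fails with probability at most $6g_s$.

(b) Suppose that $w_c\le Mw_s/2$ and $d(s,c)\le Mw_s/2$. Then $N(c,M^jw_c)\le N(s,M^{j+1}w_s)$, so $\Phi_j(c)\le\Phi_{j+1}(s)+\ln M$. Summing over $j$ gives

$$\Phi(c)-\Phi(s)\le\ln M+\frac{\ln n}M.$$

By Lemma 2, this condition fails with probability at most $(1+6/M)g_s$.

No step increases $\Phi$ by more than $\ln n$. The right side of (3) is thus at most

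$$6\bar g\Big(\ln M+\frac{\ln n}M\Big)+\Big(1+\frac6M\Big)\bar g\ln n.$$

Substituting $\bar g=1/R$ and $\tau=8M/R$ yields

$$2\Big(1-\frac2M\Big)R\ln\frac R{8M}\le\Big(1+\frac{12}M\Big)\ln n+6\ln M.$$

For fixed $M$, it follows that

$$\limsup_{n\to\infty}\ \Gamma_1(n)\frac{\ln\ln n}{\ln n}\le\frac{1+12/M}{2(1-2/M)}.$$

Letting $M\to\infty$ completes the proof. $\square$

### A.3 Theorem 1: Upper Bound for Discounted Loss

Let $h=\sqrt{\ln n/\ln(1/\gamma)}$, so that $n=\gamma^{-h^2}$. Fix a policy and a start distribution, and put

$$J=\sum_k\gamma^k\,\mathbb Eg_{S_k}=\frac{\bar g}{1-\gamma}.$$

We must show that $J=\Omega_\gamma(h\gamma^h)$. Assume that $h\ge9$, and let $H=\lfloor h-\sqrt h\rfloor$. Then $H\ge h/2$ and $h-H\le2\sqrt h$.

Let $\mathcal E$ be the event that $(S_k,S_{k+1})$ is a $\frac19$-descent for every $k=0,\dots,H$. By Lemma 3, $\mathcal E$ fails with probability at most $72\gamma^{-H}J$. If this bound is at least $1/2$, then

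$$J\ge\gamma^{h-\sqrt h}/144=\Omega_\gamma(h\gamma^h),$$

and we are done. So assume that $\Pr[\mathcal E]>1/2$.

If step $k$ is a $\frac19$-descent, let $\tau_k$ be the least $\tau$ for which it is a $\tau$-descent. Otherwise let $\tau_k=0$. Lemma 3 gives $\Pr[\tau_k>\tau]\le8\,\mathbb Eg_{S_k}/\tau$ for every $\tau>0$. Hence

$$\mathbb E\sqrt{\tau_k}\le\int_0^\infty\min\Big\{1,\frac{8\,\mathbb Eg_{S_k}}{y^2}\Big\}dy=2\sqrt{8\,\mathbb Eg_{S_k}}.$$

By Cauchy–Schwarz, $\mathbb E\sum_{k<H}\sqrt{\gamma^k\tau_k}\le2\sqrt{8HJ}$. By Markov's inequality, this sum is at most $4\sqrt{8HJ}$ on some trajectory in $\mathcal E$. On that trajectory, the inequality of arithmetic and geometric means gives

$$\Big(\prod_{k<H}\gamma^k\tau_k\Big)^{1/H}\le\frac{128J}H.$$

The definition of a descent gives $1\le\Psi(S_H)\le n\prod_{k<H}\tau_k^2$. The left side of the last display is therefore at least

$$\gamma^{H/2}n^{-1/(2H)}=\gamma^{\,h+(h-H)^2/(2H)}\ge\gamma^{h+4}.$$

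Thus $J\ge h\gamma^{h+4}/256$. $\square$

### A.4 Theorem 2: Upper Bound

Put $b=1+\kappa$. We first show that the exposures lie in $t$ intervals, each with endpoint ratio at most $b$. This property is invariant under scaling, so we check it in the original units.

Order the types so that $\theta_1\le\dots\le\theta_t$. Let $\sigma_k=\kappa(\theta_1+\dots+\theta_k)$, with $\sigma_0=0$. Every exposure is positive and satisfies $\sigma_{k-1}<v_c\le\sigma_k$ for some $k$. Types below $k$ contribute at most $\sigma_{k-1}$ to $v_c$. Some type $i\ge k$ must therefore contribute, and so $v_c\ge\theta_k$. Hence

$$v_c\in\big[\max\{\theta_k,\sigma_{k-1}\},\ \sigma_k\big].$$

The endpoint ratio is at most $b$, because $\sigma_k=\sigma_{k-1}+\kappa\theta_k$.

Let $a_0$ be the least exposure, and let $a_{j+1}$ be the least exposure exceeding $ba_j$, if there is one. Each of the $t$ intervals contains at most one $a_j$. So each configuration $c$ has a unique *level* $j\in\{0,\dots,t-1\}$ with $a_j\le v_c\le ba_j$.

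Draw $s\sim\mu$ and $c\sim P_s$, and let $I$ and $I'$ be their levels. If $I'\le I-k$ with $k\ge0$, then $v_c\le b^{1-k}v_s$. By Lemma 2,

$$\Pr[I'\le I-k]\le(1+2b^{1-k})\,\bar g.$$

Since $\mu\ge\gamma\mu P$, we have $\mathbb E\,[I]_\gamma\ge\gamma\,\mathbb E\,[I']_\gamma$. Together with the identity $\gamma[I+1]_\gamma=\gamma+[I]_\gamma$, this gives

$$1\le\mathbb E\big([I+1]_\gamma-[I']_\gamma\big).$$

The difference is nonpositive when $I'>I$. Otherwise it equals $\sum_{k=0}^{I-I'}\gamma^{-(I-k)}$. Using $I\le t-1$, we obtain

$$1\le\sum_{k=0}^{t-1}\gamma^{-(t-1-k)}\Pr[I'\le I-k]\le\bar g\Big([t]_\gamma+\gamma^{1-t}\frac{2b^2}{b-1}\Big).$$

Finally, $2b^2/(b-1)=2\kappa+4+2/\kappa\le2\kappa+6$. $\square$

### A.5 Theorem 3: Upper Bounds

With paid switches,

$$G(p)=L(p)+\sum_{a,c}p(a)p(c)K(a,c).$$

The loss of any policy is an average of its values $g_s$, so it suffices to compare $\mathrm{AGN}$ with each $g_s$. The triangle inequality through $s$ gives $G(x_s)\le2g_s$, which proves the first claim.

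For a stack game, let $\rho=2e/(2e-1)$. Draw $z$ from the distribution with an atom of mass $\rho/2$ at $1$ and density $\rho/2$ on $[1/e,1]$. Its total mass is $1$, and $\mathbb E[1/z]=\rho$. For $0\le u\le1$,

$$\mathbb E\Big(1-\frac{u^2}{z^2}\Big)_+\le\frac\rho2\Big(1-u^2+\int_u^1\Big(1-\frac{u^2}{y^2}\Big)dy\Big)=\rho(1-u). \tag{4}$$

Let $x^l$ be the marginal of $x_s$ on layer $l$. Order that layer by distance from $s_l$, keep the first $z$ units of mass of $x^l$, and divide by $z$. Call the result $p^l$, and let $p$ be the product of the $p^l$. Each exploit depends on one layer and $p^l\le x^l/z$, so $L(p)\le L(x_s)/z$.

Fix $l$ and $r\ge0$, and let $u$ be the $x^l$-mass of the ball of radius $r$ around $s_l$. The ball has $p^l$-mass $\min\{1,u/z\}$. It has diameter at most $r$, because $K_l$ is an ultrametric. Two independent draws from $p^l$ are therefore more than $r$ apart with probability at most $(1-u^2/z^2)_+$.

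Apply (4), integrate over $r$, and sum over $l$. The expected switching cost of $p$ is at most $\rho\sum_cx_s(c)K(s,c)$. Hence $\mathrm{AGN}\le\mathbb E\,G(p)\le\rho g_s$. $\square$

## Appendix B – Analysis of the Games

### B.1 MTD with Aborted Switches

**Proof of Lemma 4.** We have $|C_k|=Z^k\prod_{j<k}m_j^2$ for $k\ge1$, and $|C_0|=\prod_jm_j$. Each is at most $|C_H|$, which gives the bound on $n$. Configurations in $C_k$ have exposure $V_k$.

*State-agnostic policies.* Fix $p$. Let $q_\alpha$ be its mass on the ordinary configurations at node $\alpha$, and put $u=\sum_\alpha q_\alpha-\max_\alpha q_\alpha$. At a node $\alpha$ of depth $k$, some ordinary configuration has mass at least $q_\alpha/V_k$. Therefore

$$L(p)\ge p(C_0)+\max_\alpha q_\alpha=1-u.$$

If two distinct nodes have their deepest common ancestor at depth $k$, one of them has depth at least $k+1$. Since $V_{k+1}r_k=Z$,

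$$B(p)\ge\frac Z2\sum_\alpha q_\alpha\sum_{\beta\ne\alpha}q_\beta\ge\frac{Zu^2}2.$$

If $u\ge\sqrt{2/Z}$, then $B(p)\ge1$. Otherwise $L(p)\ge1-\sqrt{2/Z}$. Lemma 1 gives the bound on $\mathrm{AGN}$.

*A state-dependent policy.* Start at a fallback and make the following requests.

- In $C_0$, request a uniformly random element of $C_1$.
- In $C_k$ with $1\le k<H$, request a uniformly random ordinary configuration at a child of the current node.
- In $C_H$, request the fallback at the current leaf.

For $s\in C_k$ with $k<H$, the request is uniform on $m_kV_{k+1}$ elements of $C_{k+1}$, all within distance $r_k$ of $s$. By (1),

$$g_s\le\frac1{m_k}+V_kr_k=\frac2{m_k}.$$

For $s\in C_H$, the request never aborts and $g_s=1$.

In each round, the index $k$ either stays fixed or advances by one modulo $H+1$. The set $C_k$ cannot be reached before time $k$, so $\mu(C_k)\le\gamma^k$. Each visit to $C_H$ lasts one round, and the $j$-th visit occurs no earlier than time $j(H+1)-1$. Hence $\mu(C_H)\le1/[H+1]_\gamma$. Both bounds on $\mathrm{OPT}_\gamma$ follow. $\square$

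The separation does not depend on how the state-agnostic policy is started. Every abort probability is at most $1/m_0$, so from any start, the law of $S_k$ is at least $(1-1/m_0)p$ for all $k\ge1$. Its loss is then at least $\gamma(1-1/m_0)G(p)$.

**Lower bound in Theorem 2.** For $t=1$, every game has gain at least $1=[1]_\gamma$. For $t\ge2$, take $H=t-1$, and let $Z$ and all the $m_k$ tend to infinity in Lemma 4. $\square$

**Lower bound in Theorem 1, average loss.** For large $H$, take $Z=\lceil\ln H\rceil$ and $m_k=\lceil H\ln H\rceil$. By Lemma 4, the gain is at least $(1-o(1))H$. The number of configurations is at most $\exp\big((2+o(1))H\ln H\big)$. For fixed $0<\varepsilon<\frac12$ and large $n$, we may therefore take

$$H=\Big\lfloor\Big(\frac12-\varepsilon\Big)\frac{\ln n}{\ln\ln n}\Big\rfloor.\qquad\square$$

**Lower bound in Theorem 1, discounted loss.** Take $Z=8$ and $m_k=\lceil\gamma^{k-H}\rceil\le2\gamma^{k-H}$. Lemma 4 gives $\mathrm{AGN}\ge1/2$ and $\mathrm{OPT}_\gamma\le(2H+1)\gamma^H$. The number of configurations is at most

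$$64^H\gamma^{-H(H+1)}\le\gamma^{-(H+c)^2},\qquad c=\frac12+\frac{\ln64}{2\ln(1/\gamma)}.$$

With $h=\sqrt{\ln n/\ln(1/\gamma)}$ and $n$ large, we may take $H=\lfloor h-c\rfloor$. The gain is then at least $\gamma^{-H}/(4H+2)=\Omega_\gamma(\gamma^{-h}/h)$. $\square$

### B.2 MTD with Paid Switches

**Lower bound in Theorem 3.** Take $D$ layers, each with $q^2$ technologies. Set $\lambda_l=e^{l/D}$ for $0\le l\le D$. For $1\le l\le D$, put

$$b_l=\frac1{\lambda_{l-1}+\lambda_l},\qquad W_l=\lambda_l^2(b_l-b_{l+1})>0,$$

where $b_{D+1}=0$. Changing layer $l$ costs $W_l$.

There is one attacker type. One of its exploits has impact $1$ on every configuration. For each layer $l$ and each set of $q$ technologies in it, another exploit has impact $\lambda_l$ on configurations that use one of these technologies, and impact $0$ elsewhere.

*State-agnostic policies.* Fix $p$, and let $\lambda=L(p)\ge1$. The $q$ likeliest technologies in layer $l$ have total mass at most $\lambda/\lambda_l$, and every other technology has mass at most $1/q$. Two independent draws therefore agree in layer $l$ with probability at most $\lambda^2/\lambda_l^2+1/q$. Hence

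$$G(p)\ge F(\lambda)-\frac1q\sum_lW_l,\qquad F(\lambda)=\lambda+\sum_lW_l\Big(1-\frac{\lambda^2}{\lambda_l^2}\Big)_+.$$

On $[\lambda_{l-1},\lambda_l]$, the function $F$ equals $\lambda-b_l\lambda^2$ plus a constant. It is concave there and takes equal values at the two endpoints. Also, $F(\lambda)=\lambda$ for $\lambda\ge e$. Thus $F(1)=e$, and $F\ge e$ on $[1,\infty)$.

*A state-dependent policy.* Keep layer $l$ with probability $1/\lambda_l$, and otherwise redraw it uniformly. The damage in every state is at most $1+e/q$. The total loss in every state is therefore at most $e/q$ plus

$$\begin{aligned}
1+\sum_lW_l\Big(1-\frac1{\lambda_l}\Big)&=F(1)-\sum_l(b_l-b_{l+1})(\lambda_l-1)\\
&=e-\sum_lb_l(\lambda_l-\lambda_{l-1})\\
&=e-D\tanh\frac1{2D}.
\end{aligned}$$

Let $q\to\infty$ and then $D\to\infty$. For every $\gamma$, the supremum of the gain is at least $e/(e-\frac12)=2e/(2e-1)$. $\square$
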